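\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\title{A Shot-Optimal Noise-Aware Optimizer for Variational Quantum Algorithms with Nonconstant Noise}
\author{Claude}
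\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical optimizer in a variational quantum algorithm (VQA) sees its objective through measurements, or shots. Their variance depends on the circuit parameters and, for many cost functions, vanishes at the solution. We determine how much an optimizer can gain by modeling this dependence. Consider a convex quadratic on the unit ball of $\R^d$, with curvature at least $\mu\ge0$ and minimum value at most $\gamma$, observed through shots in $[0,1]$. We prove that the number of shots needed to minimize it to accuracy $\epsilon$ is, up to absolute constants,
\[
\frac{d^2}{\bar\mu\epsilon}\,\min\left\{1,\ \gamma+\bar\mu+\sqrt{d\bar\mu\epsilon}\right\},\qquad \bar\mu=\max\{\mu,\epsilon\}.
\]
With vanishing noise and no assumption on conditioning, the cost at high accuracy is therefore $\Theta(d^{5/2}/\epsilon)$, against $\Theta(d^2/\epsilon^2)$ for constant noise. The optimal method shapes its interpolation sets with a noise model that it deliberately learns only in part. Up to a factor $\log d$, the same $d^{5/2}/\epsilon$ law governs the nonconvex search for a zero-energy ground state of an unknown Hamiltonian. For a general smooth ansatz with quadratic growth, $O(d^2/\epsilon)$ shots suffice locally, with a constant independent of conditioning.
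\end{abstract}

\section{Introduction}

A variational quantum algorithm prepares a state $\psi(\theta)$, measures it, and lets a classical optimizer adjust $\theta\in\R^d$ to reduce the mean outcome $f(\theta)$ \cite{Cerezo}. Each measurement consumes one run of the device, so the natural cost of an optimizer is its total number of shots.

Shots are not equally noisy everywhere. An energy measurement has zero variance in an eigenstate \cite{Zhang}. In variational compiling \cite{Khatri}, in state preparation, and for frustration-free Hamiltonians, outcomes are nonnegative and have mean zero at an exact solution. The variance then shrinks as the optimizer makes progress.

Exploiting this is delicate. A derivative-free method must sample away from its incumbent to see a slope. If the objective is a narrow valley, samples taken along the valley are quiet, while slightly misaligned ones are noisy. The orientation of the valley is unknown, and learning it also costs shots.

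\subsection{Existing Methods}

Noise-aware trust-region methods \cite{Cao,SunNocedal} are analyzed in terms of one noise level valid on the whole domain. Larson, Menickelly, and Shi \cite{LMS} built a model-based method of this kind for VQAs and showed that it reaches a gradient norm of the order of the square root of that level. Their implementation re-estimates the level at each iteration. They close by proposing to model nonconstant noise and to use that model when choosing interpolation points. Their proposal is our starting point.

For constant noise, Shamir \cite{Shamir} showed that $\Theta(d^2/\epsilon)$ evaluations are needed to minimize a well-conditioned quadratic. Refinements in terms of the Hessian spectrum appear in \cite{Yu,Hess26}, and eigenvector problems are treated in \cite{Huang}. Recent lower bounds for simulation optimization \cite{DuHong} and for gradients of quantum circuits \cite{Coyle} also use a single variance parameter.

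For variance that vanishes at the optimum, errors of order roughly $1/N$ after $N$ evaluations are known in fixed dimension under nondegeneracy assumptions \cite{Rolet,Astete}. Vanishing noise also permits polylogarithmic regret for linear bandits on the sphere and for learning a pure qubit state \cite{LT,LTT}. In these works the curvature is either known or absorbed into constants. To our knowledge, the price of having to learn where the noise is small has not been determined.

\subsection{Our Contribution}

We determine this price for convex quadratics, the local models on which trust-region methods rest. Our upper and lower bounds (Theorems~\ref{thm:upper} and~\ref{thm:lower}) agree in all four parameters, without logarithmic factors. Some special cases follow.
\begin{center}
\begin{tabular}{lll}
\toprule
Noise at the solution & Curvature & Optimal number of shots\\
\midrule
$\gamma=1$ & any & $d^2/(\bar\mu\epsilon)$\\
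$\gamma=0$ & $\mu\ge d\epsilon$ & $d^2/\epsilon$\\
$\gamma=0$ & $\epsilon\le\mu\le d\epsilon$ & $\min\{d^2/(\mu\epsilon),\ d^{5/2}/\sqrt{\mu\epsilon}\}$\\
$\gamma=0$ & $\mu=0$ & $\min\{d^2/\epsilon^2,\ d^{5/2}/\epsilon\}$\\
\bottomrule
\end{tabular}
\end{center}
The exponent $5/2$ comes from a trade-off. Finding a well-spread interpolation set on which the variance is $O(\tau)$ costs $d^3/\tau$ shots. Optimizing with that set costs $d^2\tau/(\bar\mu\epsilon)$ more. When $\gamma=\mu=0$, the best choice is $\tau\approx\sqrt d\,\epsilon$. This is far above the variance at the point eventually returned. Our main result is that no adaptive strategy escapes the trade-off.

We then give two results for nonconvex VQA objectives. Theorem~\ref{thm:vqe} determines, up to $\log d$, the cost of globally solving a gapless eigenvalue problem with ground energy zero. Theorem~\ref{thm:local} gives a local rate, free of the condition number, for a general ansatz.

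Several ingredients come from earlier work. Refining a preconditioner one scale at a time is used in private covariance estimation \cite{Kamath} and in adaptive state tomography \cite{Chen}. Our hard instance hides a vector behind an unknown linear map. Rajaraman \cite{Raj} used this architecture, with a bound on the spread of Fisher information, to prove a lower bound of $\tilde\Omega(d^{5/2}/\epsilon^2)$ for general convex functions under constant noise. There the vector is masked by a soft maximum. Our objective is quadratic, so the masking must be done by the noise. The tool that makes the resulting bound tight is the determinant inequality in Lemma~\ref{lem:det}.

\subsection{Paper Organization}

Section~\ref{sec:setting} gives the noise model and the results we quote. Section~\ref{sec:alg} develops the algorithm. Section~\ref{sec:theory} proves the matching bounds, and Section~\ref{sec:vqa} treats nonconvex VQA problems. Section~\ref{sec:disc} lists limitations and open questions.

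\section{Setting}\label{sec:setting}

Let $\cB$ be the Euclidean unit ball of $\R^d$. Matrix norms are spectral unless stated otherwise. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences.

\subsection{A Noise Model}

\begin{defi}
A \emph{shot oracle} for $f$ answers a query $\theta$ with a fresh draw $Y\in[0,1]$ from a distribution that depends only on $\theta$ and has mean $f(\theta)$.
\end{defi}

The nonconstant noise level is implicit in this definition:
\begin{equation}\label{eq:var}
\operatorname{Var}(Y)\le \E Y^2\le f(\theta).
\end{equation}
Measuring an observable $0\preceq H\preceq I$ in the state $\psi(\theta)$ is a shot oracle for $f(\theta)=\|H^{1/2}\psi(\theta)\|^2$. If $H$ is an average of projectors, so is measuring one of them chosen at random. Linearizing $\psi$ on a trust region makes $f$ a nonnegative convex quadratic.

\subsection{Preliminary Assumptions and Analysis}

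As in \cite{LMS}, we let the sampling radius exceed the trust-region radius.

\begin{assumption}\label{ass:quad}
The objective is $f(\theta)=f(0)+g^\top\theta+\theta^\top A\theta$, with $A$ symmetric and $A\succeq\mu I$. A shot oracle for $f$ is available on $2\cB$, and $f^*:=\min_{\cB}f\le\gamma$.
\end{assumption}

The optimizer knows $\mu,\gamma\in[0,1]$ and a target $\epsilon\in(0,1]$. By \eqref{eq:var}, $\gamma$ bounds the variance at the solution. It accounts for an imperfect ansatz or for depolarizing noise. Let $N^*$ be the least $N$ for which some adaptive randomized algorithm, using at most $N$ shots, returns $\hat\theta\in\cB$ with $\Prob[f(\hat\theta)\le f^*+\epsilon]\ge2/3$ on every instance. Define
\begin{equation}\label{eq:psi}
\bar\mu=\max\{\mu,\epsilon\},\qquad v=\min\left\{1,\ \gamma+\bar\mu+\sqrt{d\bar\mu\epsilon}\right\},\qquad \Psi=\frac{d^2v}{\bar\mu\epsilon}.
\end{equation}

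Besides textbook concentration bounds \cite{BLM,Vershynin}, we use the following three results. We write $\KL$ for relative entropy and $\MI$ for mutual information.

\begin{proposition}[\cite{NJLS,LSB}]\label{prop:sgd}
Let $F$ be convex on a compact convex set $\cK$ with $0\in\cK\subseteq R\cB$. Suppose unbiased gradient estimates with second moment at most $G^2$ are available on $\cK$. Then $T$ projected stochastic gradient steps from $0$, with step size $R/(G\sqrt T)$ and uniform averaging, give expected error at most $RG/\sqrt T$. If $F$ is $\lambda$-strongly convex, step sizes $2/(\lambda(t+1))$ and averaging weights proportional to $t$ give expected error at most $2G^2/(\lambda(T+1))$.
\end{proposition}

\begin{proposition}[Gaussian logarithmic Sobolev inequality \cite{BLM}]\label{prop:lsi}
If $\omega\sim\mathcal N(0,s^2I)$ and $q$ is Lipschitz, then
$\Ent(q^2):=\E[q^2\log q^2]-\E[q^2]\log\E[q^2]\le2s^2\,\E\|\nabla q\|^2$.
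\end{proposition}

\begin{proposition}[Donsker--Varadhan inequality \cite{BLM}]\label{prop:dv}
For probability laws $P,Q$ and any $\phi\ge0$, we have $\E_P\phi\le\KL(P\|Q)+\log\E_Qe^\phi$. In particular, every event $\cE$ satisfies
\begin{equation}\label{eq:fano}
P(\cE)\log\frac1{Q(\cE)}\le\KL(P\|Q)+\log2 .
\end{equation}
\end{proposition}

\section{A Derivative-Free Algorithm That Models the Noise}\label{sec:alg}

\subsection{Geometry of Interpolation Sets}

For a quadratic,
\begin{equation}\label{eq:pair}
f(\theta+s)+f(\theta-s)=2f(\theta)+2s^\top As .
\end{equation}
By \eqref{eq:var}, the Hessian therefore serves as a model of the noise in a central difference. We choose interpolation points from an ellipsoid on which this model is small.

\begin{defi}
A pair $(\theta,B)$ is \emph{adapted at level $\tau$} if
\[
\theta\in\cB,\qquad f(\theta)\le f^*+\tau,\qquad A+\tau I\preceq B\preceq2(A+\tau I).
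\]
\end{defi}

Since $0\le f\le1$ on $2\cB$, identity \eqref{eq:pair} gives $A\preceq I/4$. Thus $(0,2I)$ is adapted at level $1$. Given an adapted pair, we change coordinates by $S=\sqrt\tau B^{-1/2}$ and write
\begin{gather*}
F(z)=f(\theta+Sz)=F(0)+b^\top z+z^\top Mz,\qquad M=SAS,\\
\cK=\{z:\ \theta+Sz\in\cB,\ \|z\|\le4\}.
\end{gather*}

\begin{lemma}\label{lem:geom}
Let $(\theta,B)$ be adapted at a level $\tau\in[\max\{\gamma,\mu\},1]$. Then:
\begin{enumerate}
\item[(a)] $\|S\|\le1$, $\ \frac\mu4I\preceq M\preceq\tau I$, and $M+\tau S^2\succeq\frac\tau2I$;
\item[(b)] $F(0)\le2\tau$, $\ \|b\|\le3\tau$, and $0\le F\le6\tau$ on $\cB$;
\item[(c)] $F(z^*)=f^*$ for some $z^*\in\cK$ with $\|z^*\|^2\le10$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $SBS=\tau I$, we have $\frac\tau2I\preceq M+\tau S^2\preceq\tau I$. Together with $A\succeq\frac{\mu}{\mu+\tau}(A+\tau I)$, this gives (a).

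Next, $F(0)\le\gamma+\tau\le2\tau$. For $\|z\|\le1$, both points $\theta\pm Sz$ lie in $2\cB$. The values $F(\pm z)$ are thus nonnegative, and by \eqref{eq:pair} their sum is at most $6\tau$. Their difference is $2b^\top z$, which proves (b).

Finally, let $\theta^*$ minimize $f$ on $\cB$, and put $s=\theta^*-\theta$ and $z^*=S^{-1}s$. First-order optimality gives $s^\top As\le f(\theta)-f^*\le\tau$. Hence $\frac\tau2\|z^*\|^2\le s^\top(A+\tau I)s\le5\tau$.
\end{proof}

\subsection{Lowering the Noise Level}

With $w_{ij}^\pm=(e_i\pm e_j)/2$, the coefficients of $F$ satisfy
\[
b_i=\tfrac12\left[F(e_i)-F(-e_i)\right],\qquad
M_{ij}=\tfrac12\left[F(w^+_{ij})+F(-w^+_{ij})-F(w^-_{ij})-F(-w^-_{ij})\right]\quad(i\le j).
\]
Replace every occurrence of a value of $F$ by the mean of $n$ fresh shots. This gives estimates $\hat b$ and $\tilde M=\tilde M^\top$ from at most $6d^2n$ shots. Put $\hat M=\tilde M+\frac\tau{100}I$ and update
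\begin{equation}\label{eq:update}
\hat z\in\arg\min_{z\in\cK}\left\{\hat b^\top z+z^\top\hat Mz\right\},\qquad
\theta_+=\theta+S\hat z,\qquad B_+=S^{-1}\hat MS^{-1}+\frac\tau2I .
\end{equation}

\begin{lemma}\label{lem:halve}
In the setting of Lemma~\ref{lem:geom}, let $\delta\in(0,1)$ and $n=\lceil C(d+\log(1/\delta))/\tau\rceil$, with $C$ large enough. With probability at least $1-\delta$, we have $\hat M\succeq0$ and $(\theta_+,B_+)$ is adapted at level $\tau/2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:geom}(b) and \eqref{eq:var}, each shot has variance at most $6\tau$. Fix a unit vector $w$. In $w^\top(\tilde M-M)w$, the entries with $i\le j$ have coefficients $w_i^2$ or $2w_iw_j$. These are at most $1$ in magnitude, and their squares sum to at most $2$. So $w^\top(\tilde M-M)w$ is a sum of independent centered terms, each bounded by $1/n$, with total variance at most $12\tau/n$. The same holds for $w^\top(\hat b-b)$.

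By Bernstein's inequality, each sum exceeds $\tau/200$ in magnitude with probability at most $2e^{-cn\tau}$. A union bound over a $\frac14$-net of the sphere with at most $9^d$ points gives, with probability at least $1-\delta$,
\[
\|\hat b-b\|\le\frac\tau{100},\qquad M\preceq\hat M\preceq M+\frac\tau{50}I .
\]
On this event, comparing the model values at $\hat z$ and $z^*$ yields
\[
F(\hat z)-F(z^*)\le\|\hat b-b\|\left(\|\hat z\|+\|z^*\|\right)+\frac\tau{50}\|z^*\|^2\le0.28\,\tau .
\]
Moreover, $\tau S^{-2}=B\preceq2(A+\tau I)$, so
\[
A+\frac\tau2I\preceq B_+\preceq A+\frac1{25}(A+\tau I)+\frac\tau2I\preceq2\left(A+\frac\tau2I\right).\qedhere
\]
\end{proof}

\subsection{Statement of DFO Algorithm}

Repeating \eqref{eq:update} until $\tau\le\epsilon$ would solve the problem with $\gamma=\mu=0$ in $O(d^3/\epsilon)$ shots. Algorithm~\ref{alg:main} stops at the level $v$ in \eqref{eq:psi}. It then freezes the shape of the interpolation set and uses only linear models.

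\medskip
\begin{algorithm2e}[H]
\KwIn{$\mu,\gamma,\epsilon$, and a failure probability $\delta\in(0,1)$.}
Let $K$ be the largest integer with $2^{-K}\ge v$. Set $(\theta,B,\tau)\gets(0,2I,1)$.\\
\For{$k=0,\dots,K-1$}{
Form $\hat b$ and $\hat M$ as in Lemma~\ref{lem:halve}, with failure probability $2^{k-K-1}\delta$.\\
If $\hat M\not\succeq0$, return $0$. Otherwise set $(\theta,B,\tau)\gets(\theta_+,B_+,\tau/2)$.
}
Form $S$, $F$, and $\cK$ from the current $(\theta,B,\tau)$.\\
Take $T=\lceil Cd\tau/(\delta^2\bar\mu\epsilon)\rceil$ steps as in Proposition~\ref{prop:sgd}, with $R=4$ and $G^2=137d\tau$. If $\mu>\epsilon$, use the strongly convex variant with $\lambda=\mu/2$. Estimate $\partial_iF(z)$ by $(Y_i^+-Y_i^-)/2$, where $Y_i^\pm$ is one shot at $\theta+S(z\pm e_i)$.\\
Return $\theta+S\bar z$, where $\bar z$ is the averaged iterate.
\caption{Model-based optimization with a learned noise geometry}\label{alg:main}
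\end{algorithm2e}
\medskip

The test on $\hat M$ ensures $B\succeq\tau I$. All queries therefore lie in $2\cB$, even when an estimate is inaccurate.

\section{Theoretical Results}\label{sec:theory}

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:quad}, Algorithm~\ref{alg:main} uses at most $C\delta^{-2}\Psi$ shots. With probability at least $1-\delta$, its output satisfies $f(\hat\theta)\le f^*+\epsilon$.
\end{theorem}

\begin{proof}
Every level visited is at least $v\ge\max\{\gamma,\mu\}$. By Lemma~\ref{lem:halve}, with probability at least $1-\delta/2$ the loop ends with a pair adapted at a level $\tau\in[v,2v)$. The loop costs at most
\[
Cd^2\sum_{k<K}2^k\left(d+K-k+\log\frac2\delta\right)\le\frac{Cd^3}{v}\log\frac2\delta
\]
shots. If the loop is nonempty, then $v<1$. In that case $v^2\ge d\bar\mu\epsilon$, and so $d^3/v\le\Psi$.

For $z\in\cK$, Lemma~\ref{lem:geom} gives $F(z)\le30\tau$ and $\|\nabla F(z)\|\le11\tau$. Central differences of a quadratic are unbiased. By \eqref{eq:var} and \eqref{eq:pair}, each has variance at most $62\tau/4$. The gradient estimate thus has second moment at most $16d\tau+121\tau^2\le G^2$. Also, $F$ is $\mu/2$-strongly convex and $\min_\cK F=f^*$. Proposition~\ref{prop:sgd} gives expected error at most $\delta\epsilon/2$, and Markov's inequality gives the accuracy claim. These steps cost $2dT\le C\delta^{-2}\Psi$ shots.
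\end{proof}

\subsection{Lower Bound}

Our hard instances have Bernoulli shots and are drawn at random. We may therefore fix the random seed of an algorithm without lowering its average success probability.

The first lemma is an adaptive form of a known bound on mutual information by Fisher information \cite{Aras}.

\begin{lemma}\label{lem:info}
Let $\omega\sim\mathcal N(0,s^2I)$. Suppose a shot at $\theta$ is Bernoulli with mean $p(\omega,\theta)\le1/2$, where $\sqrt{p(\cdot,\theta)}$ is $\ell$-Lipschitz for each $\theta$. Then the outcomes $Y=(Y_1,\dots,Y_N)$ seen by any deterministic algorithm satisfy $\MI(\omega;Y)\le4s^2\ell^2N$.
\end{lemma}

\begin{proof}
Write the probability of $y\in\{0,1\}^N$ given $\omega$ as $q_y(\omega)^2$. Here $q_y=\prod_tq_{y,t}$, and $q_{y,t}\ge0$ is the square root of the conditional probability of $y_t$. By Proposition~\ref{prop:lsi},
\[
\MI(\omega;Y)=\sum_y\Ent(q_y^2)\le2s^2\,\E\sum_y\|\nabla q_y\|^2 .
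\]
Expand $\nabla q_y$ by the product rule and sum over $y_N,y_{N-1},\dots$ in turn. The cross terms vanish because $\sum_{y_t}q_{y,t}\nabla q_{y,t}=0$. Each of the $N$ diagonal terms is an average of quantities
\[
\|\nabla\sqrt p\|^2+\|\nabla\sqrt{1-p}\|^2=\frac{\|\nabla\sqrt p\|^2}{1-p}\le2\ell^2.\qedhere
\]
\end{proof}

This already gives the cost when the Hessian is known.

\begin{lemma}\label{lem:known}
If $\bar\mu\le10^{-7}$, then $N^*\ge c\,d^2(\gamma+\bar\mu)/(\bar\mu\epsilon)$.
\end{lemma}

\begin{proof}
Let $\nu=10^5\bar\mu$, $s^2=10^4\epsilon/(\nu d)$, and $u\sim\mathcal N(0,s^2I_d)$. Take
\[
p(u,\theta)=\gamma/4+\nu\min\{\|\theta-u\|^2,9\}\le1/2 .
\]
Its square root is $\ell$-Lipschitz in $u$, with $\ell^2=9\nu^2/(\gamma/4+9\nu)$. Since $\E\|u\|^2\le0.1$, we have $\|u\|\le1$ with probability at least $0.9$. In that case $p(u,\cdot)$ satisfies Assumption~\ref{ass:quad}. A successful algorithm therefore achieves $\|\hat\theta-u\|^2\le\epsilon/\nu$ with probability at least $0.6$.

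If $\hat\theta$ were independent of $u$, this event would have probability at most
\[
\Prob[\chi^2_d\le10^{-4}d]\le e^{d/2}(1+10^4)^{-d/2}\le e^{-4d}.
\]
Here we used that, among balls of a given radius, the centered one has the largest Gaussian measure. By \eqref{eq:fano}, $\MI(u;Y)\ge2.4d-\log2\ge d$. Lemma~\ref{lem:info} gives $N\ge d/(4s^2\ell^2)$, which is the claim.
\end{proof}

We now hide the quiet directions in a random subspace $\{(y,z):z=Wy\}$. Give each query a weight equal to the reciprocal of $\|z-Wy\|^2$. The next lemma says that the weighted queries cannot be large in many independent directions unless they carry much information about $W$.

\begin{lemma}\label{lem:det}
Let $W\in\R^{m\times m'}$ have independent $\mathcal N(0,1/m)$ entries, with $m\ge4$. Let the points $(y_t,z_t)\in\R^{m'}\times\R^m$, $t\le n$, be functions of a random variable $Y$ with finitely many values. Then, for every $\lambda>0$,
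\[
\E\log\det\left(I+\lambda\sum_{t=1}^n\frac{y_ty_t^\top}{\|z_t-Wy_t\|^2}\right)\le2\lambda n+\frac4m\MI(W;Y),
\]
where terms with $y_t=0$ are omitted.
\end{lemma}

\begin{proof}
Let $D$ denote the determinant, and put $q=m/4\ge1$. For $\xi\sim\mathcal N(0,I_m/m)$ and any fixed $h\in\R^m$,
\begin{equation}\label{eq:neg}
\E\|h-\xi\|^{-2q}\le\E\|\xi\|^{-2q}=\left(\frac m2\right)^q\frac{\Gamma(m/2-q)}{\Gamma(m/2)}\le2^q .
\end{equation}
The first inequality holds because centered balls have the largest measure. The last uses $\Gamma(x+q)\ge x^q\Gamma(x)$, which is Jensen's inequality for a gamma variable.

First suppose that the points are fixed. The Cauchy--Binet formula gives
\[
D=\sum_{U\subseteq\{1,\dots,n\}}\lambda^{|U|}D_U,\qquad
D_U=\frac{\det\left[(y_s^\top y_t)_{s,t\in U}\right]}{\prod_{t\in U}\|z_t-Wy_t\|^2},
\]
where only sets $U$ indexing linearly independent vectors contribute. For such a set, let $y_t^\perp$ be the component of $y_t$ orthogonal to $\{y_s:s\in U,\ s<t\}$. The numerator of $D_U$ is $\prod_{t\in U}\|y_t^\perp\|^2$. Given the vectors $Wy_s$ for the earlier $s\in U$, the vector $Wy_t$ is distributed as a constant plus $\|y_t^\perp\|\xi$. Applying \eqref{eq:neg} to one factor at a time, starting with the last, gives $\E D_U^q\le2^{q|U|}$. By Minkowski's inequality,
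\[
(\E D^q)^{1/q}\le\sum_U(2\lambda)^{|U|}\le e^{2\lambda n}.
\]

This bound also holds when $W$ and $Y$ are independent. Apply Proposition~\ref{prop:dv} with $P$ their joint law, $Q$ the product of their marginals, and $\phi=q\log D$. We obtain $q\,\E\log D\le\MI(W;Y)+2q\lambda n$.
\end{proof}

We can now define the hard family. Let $m'\in\{m,m+1\}$, $0<\nu\le\tau\le1/100$, and $0<\rho\le1/4$. For $u\in\{\pm\rho/\sqrt{m'}\}^{m'}$ and $W\in\R^{m\times m'}$, put
\begin{equation}\label{eq:hard}
f_{u,W}(a,y,z)=\nu\|y-au\|^2+\tau\|z-Wy\|^2,\qquad |a|\le1,\quad\|(y,z)\|\le2 .
\end{equation}
The scalar $a$ equals $1$ in Theorem~\ref{thm:lower} and varies in Theorem~\ref{thm:vqe}. If $\|W\|\le3$, then $f_{u,W}\le50\tau$. Call a vector $y$ \emph{aligned} if $|y^\top u|>\rho\|y\|/2$. In particular, $y$ is aligned whenever $\|y-au\|\le|a|\rho/2$ for some $a\ne0$.

\begin{proposition}\label{prop:valley}
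Let $m$ exceed an absolute constant. Suppose an algorithm uses $N$ Bernoulli shots of $f_{u,W}$ and returns an aligned vector $\hat y$ with probability at least $2/3$, for every $u$ and every $W$ with $\|W\|\le3$. Then
\[
N\ge c\min\left\{\frac{m^3}\tau,\ \frac{m^2\tau}{(\nu\rho)^2}\right\}.
\]
\end{proposition}

\begin{proof}
Draw $u$ uniformly and, independently, draw $W$ as in Lemma~\ref{lem:det}. For large $m$, the event $\cG=\{\|W\|\le3\}$ has probability at least $0.9$.

\emph{Step 1: Rescaling.} Put $\kappa=\nu/(100\tau)$ and
\[
p(a,y,z)=\min\left\{\tfrac12,\ \kappa\|y-au\|^2+\tfrac1{100}\|z-Wy\|^2\right\}.
\]
On $\cG$ we have $f_{u,W}=100\tau p$. A shot of $f_{u,W}$ can thus be simulated by taking a shot of $p$ with probability $100\tau$ and answering $0$ otherwise. By Markov's inequality, $n=\lfloor2000\tau N\rfloor$ shots of $p$ suffice with probability at least $0.95$.

After fixing all seeds, we have a deterministic algorithm with nonzero queries $(a_t,y_t,z_t)$ and outcomes $Y_t$, $t\le n$. Under its law $P$, the event
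\[
\cE=\cG\cap\{\text{one of }y_1,\dots,y_n,\hat y\text{ is aligned}\}
\]
has probability at least $1/2$. It suffices to derive a contradiction from
\begin{equation}\label{eq:few}
n\le c_1\min\{m^3,\ m^2/(\kappa\rho)^2\},
\end{equation}
where $c_1\le1$ is a small absolute constant.

\emph{Step 2: Little is learned about $W$.} For fixed $u$, the function $\sqrt p$ is $\frac15$-Lipschitz in $W$ for the Frobenius norm. Since $u$ and $W$ are independent, Lemma~\ref{lem:info} gives
\begin{equation}\label{eq:infoW}
\MI(W;Y)\le\MI(W;Y\mid u)\le n/m .
\end{equation}

\emph{Step 3: The shots can be predicted without $u$.} Condition on $u$ and on $W$, with $\cG$ holding. The mean of $Y_t$ is $p_t=\bar p_t-2\kappa a_ty_t^\top u$, where
\[
\bar p_t=\kappa\left(\|y_t\|^2+a_t^2\rho^2\right)+\tfrac1{100}\|z_t-Wy_t\|^2\in(0,\tfrac12]
\]
is a function of $W$ and the query alone. We always have $p_t\le2\bar p_t$. If $y_t$ is not aligned, then $|p_t-\bar p_t|\le\bar p_t/2$. Define
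\[
\varphi_t=\frac{2\kappa a_ty_t}{\sqrt{\bar p_t}},\qquad R_t=\frac{\bar p_t-Y_t}{\sqrt{\bar p_t}}=\varphi_t^\top u+\xi_t .
\]
Given the past, $\xi_t$ has mean zero and variance at most $2$.

We apply the usual potential argument for recursive least squares \cite{LaiWei}. With $\alpha=m/(1000\rho^2)$, let
\begin{gather*}
V_t=\alpha I+\sum_{s\le t}\varphi_s\varphi_s^\top,\qquad \hat u_t=V_t^{-1}\sum_{s\le t}\varphi_sR_s,\qquad \Phi_t=(\hat u_t-u)^\top V_t(\hat u_t-u),\\
r_t=\varphi_t^\top(\hat u_{t-1}-u),\qquad h_t=\varphi_t^\top V_{t-1}^{-1}\varphi_t .
\end{gather*}
Then $\Phi_0=m/1000$ and $V_t(\hat u_t-u)=V_{t-1}(\hat u_{t-1}-u)+\varphi_t\xi_t$. The Sherman--Morrison formula gives
\[
\E[\Phi_t\mid\text{past}]\le\Phi_{t-1}-\frac{r_t^2}{1+h_t}+\frac{2h_t}{1+h_t}.
\]
We also have
\[
\min\{r_t^2,1\}\le\frac{r_t^2+h_t}{1+h_t},\qquad \sum_t\frac{h_t}{1+h_t}\le\sum_t\log(1+h_t)=\log\det\frac{V_n}\alpha .
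\]
Summing over $t$ and averaging over $u$ and $W$, we find
\[
\E\Big[\one_\cG\sum_t\min\{r_t^2,1\}\Big]\le\frac m{1000}+3\,\E\Big[\one_\cG\log\det\frac{V_n}\alpha\Big].
\]
Now $\varphi_t\varphi_t^\top\preceq400\kappa^2y_ty_t^\top/\|z_t-Wy_t\|^2$. Lemma~\ref{lem:det} with $\lambda=400\kappa^2/\alpha$, together with \eqref{eq:infoW} and \eqref{eq:few}, gives
\begin{equation}\label{eq:pred}
\E\Big[\one_\cG\sum_t\min\{r_t^2,1\}\Big]\le\frac m{1000}+\frac{C(\kappa\rho)^2n}m+\frac{12n}{m^2}\le\frac m{800}
\end{equation}
when $c_1$ is small enough.

\emph{Step 4: Change of measure.} Let $\hat p_t$ be the projection of $\bar p_t-2\kappa a_ty_t^\top\hat u_{t-1}$ onto $[\bar p_t/2,3\bar p_t/2]$. It is a function of $W$ and the earlier outcomes only. On $\cG$, if $y_t$ is not aligned, then $p_t$ lies in the same interval, and
\[
\KL\big(\mathrm{Ber}(p_t)\,\|\,\mathrm{Ber}(\hat p_t)\big)\le\frac{(p_t-\hat p_t)^2}{\hat p_t(1-\hat p_t)}\le\frac{\bar p_t\min\{r_t^2,1\}}{\bar p_t/8}=8\min\{r_t^2,1\}.
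\]
Define a law $Q$ with the same distribution of $(u,W)$. Under $Q$, the shot $Y_t$ has mean $\hat p_t$ if $\cG$ holds and none of $y_1,\dots,y_t$ is aligned. Otherwise it is drawn as under $P$. The chain rule and \eqref{eq:pred} give $\KL(P\|Q)\le m/100$.

The event $\cE$ is decided at the first aligned query. So $Q(\cE)$ is unchanged if, on $\cG$, every shot is drawn with mean $\hat p_t$. In that experiment the queries and the output are independent of $u$. Hoeffding's inequality and $n\le m^3$ then give
\[
Q(\cE)\le2(n+1)e^{-m/8}\le e^{-m/10}
\]
for large $m$. By \eqref{eq:fano}, $P(\cE)\le0.1+7/m<1/2$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $d\ge1$, $\gamma\in[0,1]$, $\mu\in[0,10^{-7}]$, and $\epsilon\in(0,10^{-7}]$,
\[
N^*=\Theta\left(\frac{d^2}{\bar\mu\epsilon}\,\min\left\{1,\ \gamma+\bar\mu+\sqrt{d\bar\mu\epsilon}\right\}\right),
\]
with absolute implied constants.
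\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, put $\tau=\min\{1,\sqrt{d\bar\mu\epsilon}\}/100$ and $\nu=64\bar\mu$. Since $v\le\gamma+\bar\mu+100\tau$, Lemma~\ref{lem:known} leaves only the bound $N^*\ge cd^2\tau/(\bar\mu\epsilon)$ to be proved. If $\tau<\nu$, or if $d$ is below an absolute constant, then $\tau\le C\bar\mu$ and the same lemma suffices.

Otherwise, take $m=\lfloor d/2\rfloor$, $m'=d-m$, and $\rho^2=4\epsilon/\nu\le1/16$. Consider $f(y,z)=f_{u,W}(1,y,z)$ with $\|W\|\le3$. Because
\[
\|y\|^2+\|z\|^2\le19\left(\|y\|^2+\|z-Wy\|^2\right),
\]
its quadratic part satisfies $A\succeq\frac\nu{19}I\succeq\mu I$. It vanishes at $(u,Wu)\in\cB$, so Assumption~\ref{ass:quad} holds for every $\gamma$. If $f(\hat y,\hat z)\le\epsilon$, then $\|\hat y-u\|\le\rho/2$ and $\hat y$ is aligned. Proposition~\ref{prop:valley} now applies. Since $(\nu\rho)^2=256\bar\mu\epsilon$ and $\tau^2\le d\bar\mu\epsilon$, both terms in its minimum are at least $cd^2\tau/(\bar\mu\epsilon)$.
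\end{proof}

\begin{remark}
Up to a constant factor, these instances are VQA objectives. Each has the form $f(\theta)=\|h+J\theta\|^2$ with $\|h\|^2+\|J\|^2\le1$. Take the state $\psi(\theta)=(1,\theta,\sqrt{5-\|\theta\|^2})/\sqrt6$ and the two-outcome measurement with effect $[h\ J\ 0]^\top[h\ J\ 0]$. The resulting shot is Bernoulli with mean $f(\theta)/6$.
\end{remark}

\section{Results for VQA Problems}\label{sec:vqa}

\subsection{Global Ground-State Search}

Let $H$ be an unknown symmetric $d\times d$ matrix with $0\preceq H\preceq I$ and smallest eigenvalue $0$. No spectral gap is assumed. The optimizer may prepare any unit vector $x\in\R^d$ and receive a shot with mean $x^\top Hx$. This describes an eigensolver whose ansatz covers a $d$-dimensional space of states.

\begin{theorem}\label{thm:vqe}
Let $d$ exceed an absolute constant, let $\epsilon\le10^{-7}$, and put $\Psi_0=\min\{d^2/\epsilon^2,\ d^{5/2}/\epsilon\}$. To find a unit vector $x$ with $x^\top Hx\le\epsilon$ with probability at least $2/3$, $c\Psi_0$ shots are necessary and $C\Psi_0\log d$ shots are sufficient.
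\end{theorem}

\begin{proof}
\emph{Necessity.} Write $d=1+m'+m$. Let $H$ be the matrix of the quadratic form \eqref{eq:hard}, with $\|W\|\le3$, $\rho=1/4$, $\nu=625\epsilon$, and $\tau=\min\{1,\sqrt d\,\epsilon\}/100\ge\nu$. It has the null vector $(1,u,Wu)$.

If a unit vector $(a,y,z)$ has energy at most $\epsilon$, then $\|y-au\|$ and $\|z-Wy\|$ are at most $1/25$. Hence $1\le|a|+\|y\|+\|z\|\le2|a|+1/5$, so $|a|\ge2/5$. It follows that $\|y-au\|\le|a|\rho/2$ and $y$ is aligned. Proposition~\ref{prop:valley} gives the bound.

\emph{Sufficiency.} Multiplying a shot at $\theta/\|\theta\|$ by $\|\theta\|^2/4$ gives a shot oracle on $2\cB$ for $\theta^\top A\theta$, where $A=H/4$. Run the loop of Algorithm~\ref{alg:main} with $\mu=\gamma=0$ and $\delta=0.2$. It costs $O(\Psi_0)$ shots. With probability at least $0.9$, it provides $S$ and $\tau$ satisfying Lemma~\ref{lem:geom}(a), with $\tau\ge\epsilon$ and $d^2\tau/\epsilon^2\le4\Psi_0$.

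It suffices to find a unit vector $z$ with $z^\top Mz\le\epsilon/16$. Indeed, Lemma~\ref{lem:geom}(a) then gives $\|Sz\|^2\ge1/4$, and $x=Sz/\|Sz\|$ has $x^\top Hx\le\epsilon$.

We use an iteration of Oja type \cite{Oja}. For a unit vector $z$, let $g(z)$ be the central-difference estimate from single shots at the points $S(z\pm e_i)$. It has mean $2Mz$ and independent coordinates of variance at most $\tau$. Hence $\E\|g(z)\|^2\le5d\tau$. Set
\[
\epsilon'=\frac\epsilon{1280},\qquad \zeta=10^{-7},\qquad T=\left\lceil\frac{5d\tau}{\zeta\epsilon'^2}\right\rceil,\qquad \eta=\frac1{\epsilon'T},\qquad J=\left\lceil\frac13\log\frac{ed}\zeta\right\rceil .
\]
From a uniformly random unit vector $z_0$, run $J$ blocks of $T$ steps of
\[
z_{t+1}=z_t-\eta\|z_t\|\,g(z_t/\|z_t\|).
\]
No iterate vanishes, since $\eta\|g\|<1$. Put $q_t=z_t^\top Mz_t/\|z_t\|^2$. Then
\[
\E[\|z_{t+1}\|^2\mid\text{past}]\le\|z_t\|^2(1-4\eta q_t+\zeta/T),
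\]
so $\|z_t\|^2\exp(4\eta\sum_{s<t}q_s-\zeta t/T)$ is a supermartingale.

Call a block good if the average of $q_t$ over it is at most $\epsilon'$. Let $\cA_j$ be the event that none of the first $j$ blocks is good. For $jT\le t\le(j+1)T$, the supermartingale gives $\E[\|z_t\|^2\one_{\cA_j}]\le e^{1-3j}$.

Let $w$ be a unit null vector of $M$. Then $w^\top z_t$ is a martingale, and
\[
X=\sum_{j<J}\one_{\cA_j}w^\top(z_{(j+1)T}-z_{jT})\qquad\text{satisfies}\qquad \E X^2\le T\eta^2\tau\sum_{j\ge0}e^{1-3j}\le\frac\zeta d .
\]
On $\cA_J$ we have $|w^\top z_0|\le|X|+\|z_{JT}\|$. Therefore $\E[(w^\top z_0)^2\one_{\cA_J}]\le4\zeta/d$. Since $\Prob[|w^\top z_0|\le0.01/\sqrt d]\le0.01$, we conclude that $\Prob[\cA_J]\le0.02$.

Choose one iterate uniformly from each block. If some block is good, one of these candidates has $q_t\le20\epsilon'$ with probability at least $0.95$. Estimate each candidate's value from $C\log(2J)/\epsilon'$ shots and keep the smallest. By Chernoff's bound, its true value is at most $80\epsilon'=\epsilon/16$ with probability at least $0.95$. The failure probabilities sum to less than $1/3$, and the total cost is $O(dTJ)=O(\Psi_0\log d)$.
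\end{proof}

The upper bound also covers complex Hermitian matrices, viewed as real quadratic forms in twice the dimension.

\subsection{A General Ansatz}

Now let $f=\|r\|^2$, where $r:\R^d\to\mathbb C^D$ satisfies
\begin{equation}\label{eq:smooth}
\|r(\theta+s)-r(\theta)-r'(\theta)s\|\le L\|s\|^2 .
\end{equation}
For a circuit made of fixed unitaries and gates $e^{-i\theta_jG_j}$, $j=1,\dots,d$, the map $r=H^{1/2}\psi$ satisfies \eqref{eq:smooth} with $L=\frac12\sum_j\|G_j\|^2$. The solutions need not be isolated, so overparameterized circuits are allowed.

\begin{theorem}\label{thm:local}
Suppose \eqref{eq:smooth} holds, $f$ has a shot oracle on $\R^d$, and $Z=\{f=0\}$ is nonempty. Suppose that, for known $\mu,\epsilon_0>0$,
\[
f(\theta)\ge\mu\dist(\theta,Z)^2\quad\text{whenever }f(\theta)\le\epsilon_0,\qquad\text{and}\qquad \epsilon_0\le c_2\min\left\{\frac1d,\frac{\mu^2}{d^4L^2}\right\},
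\]
where $c_2$ is a small absolute constant. Given $\theta_0$ with $f(\theta_0)\le\epsilon_0$ and any $\epsilon<\epsilon_0$, one can find $\theta$ with $f(\theta)\le\epsilon$, with probability at least $2/3$, from $Cd^2/\epsilon$ shots. The constant $C$ is absolute.
\end{theorem}

\begin{proof}
Let $\epsilon_k=16^{-k}\epsilon_0$, and let $K$ be the first index with $\epsilon_K\le\epsilon$. For $0\le k<K$, put $\Delta_k^2=d\epsilon_k/\mu$ and $\delta_k=(2^{-k}+2^{k-K})/40$.

Suppose $f(\theta_k)\le\epsilon_k$. For $s\in2\cB$ and $\theta=\theta_k+\Delta_ks$, one shot and one classical coin flip produce a Bernoulli variable with mean
\[
p(s)=\frac1{16}\left[f(\theta)+\frac\mu{64}\|\theta-\theta_k\|^2\right].
\]
Run Algorithm~\ref{alg:main} on these variables with failure probability $\delta_k$ and parameters $\gamma'=\epsilon'=\epsilon_k/1024$ and $\mu'=d\epsilon'$. Let $\theta_{k+1}$ correspond to its output. For these parameters $v\le3\mu'$, so the run uses $N_k\le Cd^2/(\delta_k^2\epsilon_k)$ shots. Since $\delta_k\ge2^{k-K}/40$, the total is $\sum_kN_k\le Cd^2/\epsilon$.

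For the analysis, choose $\theta^*\in Z$ with $\|\theta^*-\theta_k\|^2\le\epsilon_k/\mu$. Define $\tilde p$ as we defined $p$, with $f$ replaced by $\tilde f(\theta)=\|r'(\theta^*)(\theta-\theta^*)\|^2$. On the sampling region, \eqref{eq:smooth} gives
\[
\left|\sqrt f-\sqrt{\tilde f}\right|\le\beta_k:=9L\Delta_k^2\le\frac{9\sqrt{c_2}}{d}\,4^{-k}\sqrt{\epsilon_k}.
\]
In particular, $p,\tilde p\le1/2$. The quadratic $\tilde p$ satisfies Assumption~\ref{ass:quad} with parameters $\mu'$ and $\gamma'$. If the shots had mean $\tilde p$, Theorem~\ref{thm:upper} would give $\tilde f(\theta_{k+1})\le\epsilon_k/32$ with probability at least $1-\delta_k$. For small $c_2$, this implies $f(\theta_{k+1})\le\epsilon_{k+1}$.

It remains to compare the two oracles. We have $|\sqrt p-\sqrt{\tilde p}|\le\beta_k/4$, so the two laws of one shot have Hellinger affinity at least $1-\beta_k^2/16$. By induction on the shots, the two transcripts have affinity at least $(1-\beta_k^2/16)^{N_k}$. Their total variation distance is therefore at most $\beta_k\sqrt{N_k}$. Since $\delta_k\ge2^{-k}/40$, this is at most $C\sqrt{c_2}\,2^{-k}$. The total failure probability is at most $3/40+2C\sqrt{c_2}<1/3$.
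\end{proof}

The proof of Lemma~\ref{lem:known} shows that order $d^2/\epsilon$ is needed even for an isotropic quadratic. In Theorem~\ref{thm:local}, conditioning affects only how good the starting point must be. Under constant noise, it multiplies the cost by $1/\mu$.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:lower} identifies the noise level that governs the cost of optimization. The cost is the classical one for constant noise, with the variance replaced by $v=\min\{1,\gamma+\bar\mu+\sqrt{d\bar\mu\epsilon}\}$. Modeling the noise, as proposed in \cite{LMS}, can thus improve the dependence on accuracy from $\epsilon^{-2}$ to $\epsilon^{-1}$. There is also a limit. When $\gamma=\mu=0$ and $N\ge Cd^2$, the best error from $N$ shots is of order $\min\{d/\sqrt N,\ d^{5/2}/N\}$. In the worst case, vanishing noise starts to help only after about $d^3$ shots.

The results have several limitations. The objective is the mean returned by the device, so we do not correct hardware bias. The gain requires a small $\gamma$, which term-by-term measurement of a frustrated Hamiltonian generally does not provide. The matching bounds concern quadratic and eigenvalue problems, and for a general ansatz our guarantee is local. We have not optimized constants or tested the method numerically.

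Three questions remain open. The first is whether the factor $\log d$ in Theorem~\ref{thm:vqe} is needed. The second is whether the rate $\Psi$ can be attained without knowing $\gamma$ and $\mu$. The third is how the complexity changes when the optimizer sees the outcome of each Hamiltonian term separately.

\end{document}
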